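# Exact Moment Bounds of Order p ≥ 3 for Weighted Sums and for Regression Estimates with Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

To estimate a regression function from censored data, Zheng [1] replaced each response by an unbiased synthetic one and formed a nearest neighbour average. The random error of this estimate is a weighted sum of conditionally independent, centred and usually skewed variables. He bounded it by a moment inequality of Tao and Cheng [2].

We find the exact form of that inequality for every fixed set of weights. If $p\ge3$ and the $u_i$ are independent and centred, with finite $p$-th moments, then

$$E\Big|\sum u_i\Big|^p\le E\Big|\sum \|u_i\|_p\,\varepsilon_i\Big|^p,$$

where the $\varepsilon_i$ are independent fair signs. No symmetry is assumed. We prove this for a class of convex loss functions and show that it fails for $2<p<3$. For responses in $[0,A]$ and a known continuous censoring distribution $G$ with $G(0)=0$ and $G(A)<1$, we deduce that some transformation in Zheng's class gives the random error the same worst-case third absolute moment as uncensored data if and only if $G(y)\le y/A$ on $[0,A]$.

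---

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a vector $(X,Y)$ with values in $R^d\times[0,A]$, where $A>0$, and put $m(x)=E(Y|X=x)$. The censoring times $t_i$ are i.i.d. and independent of all the pairs $(X_i,Y_i)$. Their distribution function $G$ is known and continuous, with $G(0)=0$ and $G(A)<1$. The data are $X_i$, $Z_i=\min(Y_i,t_i)$ and $\delta_i=I_{(Y_i<t_i)}$.

Following Zheng [1], let $\widetilde K$ be the class of pairs $(\varphi_1,\varphi_2)$ of continuous functions on $[0,A]$ with

$$[1-G(y)]\varphi_1(y)+\int_0^y\varphi_2\,dG=y\qquad(0\le y\le A).\tag{1}$$

The synthetic response $Y_i^*=\delta_i\varphi_1(Z_i)+(1-\delta_i)\varphi_2(Z_i)$ then satisfies $E(Y_i^*|X_i,Y_i)=Y_i$.

Take constants $V_{nj}\ge0$ with $\sum_jV_{nj}=1$. As in Stone [3], put $W_{ni}(x)=V_{nj}$ if $X_i$ is the $j$-th nearest observation to $x$, ties being broken by index. The estimate is $m_n^*(x)=\sum_iW_{ni}(x)Y_i^*$. Its error is the sum of the bias term $\sum_iW_{ni}(x)(m(X_i)-m(x))$, which does not involve the censoring, and the random error

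$$J_n(x)=\sum_{i=1}^nW_{ni}(x)\,(Y_i^*-m(X_i)).\tag{2}$$

The consistency proofs of Chen [4] and Zheng [1] control such sums by the inequality of Tao and Cheng [2]. It states that for independent centred $u_i$ and $\sum a_i^2=1$,

$$E\Big(\sum a_iu_i\Big)^{2s}\le3^s(2s-1)!!\max_iEu_i^{2s}\qquad(s=1,2,\dots).\tag{3}$$

The passage from $Y$ to $Y^*$ creates skewness even when the original errors are symmetric. This raises a question. For given weights and given $p$-th absolute moments of the errors, how much can skewness increase the $p$-th absolute moment of (2)?

Throughout, $\|u\|_p=(E|u|^p)^{1/p}$, the variable $N$ is standard normal, and $\varepsilon_1,\varepsilon_2,\dots$ are independent with $P(\varepsilon_i=\pm1)=1/2$. The earlier results known to us are of four kinds.

(A1) *General summands.* The ratio of $E|\sum u_i|^p$ to $(\sum\|u_i\|_p^2)^{p/2}$ is at most $2^pE|N|^p$ for $p\ge3$ (Whittle [5]), and at most $(p-1)^{p/2}$ for $p\ge2$ (Rio [6]).

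(A2) *Symmetric or bounded summands.* For symmetric variables with given $p$-th absolute moments, $p\ge2$, multiples of fair signs are extremal by Hanner's inequality [7]. See Schechtman [8] and Figiel et al. [9] for extensions. Fair signs are also extremal under constraints $|u_i|\le a_i$, a fact which underlies the bounds of Eaton [10].

(A3) *Two summands.* Cox and Kemperman [11] found the best constant $B_p$ in $E|u_1+u_2|^p\le B_p(E|u_1|^p+E|u_2|^p)$; see also Ruzankin [12].

(A4) *Aggregate constraints.* If only $\sum Eu_i^2$ and $\sum E|u_i|^p$ are prescribed and $n$ is free, exact bounds are given by Pinelis [13] and in [14]. There skewness does matter: for $p\ge5$ the extremal limit law is a scaled centred Poisson law.

We show that in our question skewness costs nothing when $p\ge3$, for every $n$ and all weights. It is convenient to treat general loss functions. For $p\ge3$ put $q=p-2$, and let $\mathcal F_p$ be the class of non-constant even $C^2$ functions $f$ on $R$ such that

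$$\text{(i) } f''\text{ is convex};\qquad\text{(ii) } f''(\rho z)\le\rho^{q}f''(z)\ \text{ for all } z\in R,\ \rho\ge1.\tag{4}$$

By (ii), $f''(0)\ge0$. So by (i), $f''$ is nonnegative and nondecreasing on $[0,\infty)$. If it vanished at some $z\ne0$, it would vanish everywhere by (ii), and $f$ would be constant. Hence $f''>0$ away from $0$, and $f$ is strictly convex. Also $|f^{(j)}(z)|\le C(1+|z|^{p-j})$ for $j=0,1,2$, and $\mathcal F_p\subset\mathcal F_s$ for $s\ge p$.

**Example 1** The function $|z|^r$ belongs to $\mathcal F_p$ if $r=2$ or $3\le r\le p$.

**Example 2** For $\tau\ge0$ let $f(z)=(|z|-\tau)_+^3+3\tau z^2/q$. The first term is the function used in [10] to bound tails. Here $f''(z)=6[(|z|-\tau)_++\tau/q]$ is convex. The ratio $f''(z)/z^q$ is nonincreasing for $z>0$, because $z\le q(z-\tau)+\tau$ when $z\ge\tau$. Thus $f\in\mathcal F_p$.

We use two standard facts about a convex function $h$. All expectations are assumed finite.

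(C1) If $ET=0$, then $s\mapsto Eh(y+sT)$ is convex and is least at $s=0$. It is therefore nondecreasing on $[0,\infty)$. If it has equal values at $0<s_1<s_2$, it is constant on $[0,s_2]$. If $h$ is strictly convex and $T$ is not a.s. zero, it is strictly increasing on $[0,\infty)$.

(C2) Suppose that $\xi$ takes values in a compact interval, that $\eta$ takes only the two endpoints as values, and that $E\xi=E\eta$. Then $Eh(\xi)\le Eh(\eta)$, since $h$ lies below its chord. The comparison extends to sums of independent variables by replacing one summand at a time.

**Theorem 1** Let $p\ge3$ and $f\in\mathcal F_p$. If $u_1,\dots,u_n$ are independent, with $Eu_i=0$ and $\|u_i\|_p<\infty$, then

$$Ef\Big(\sum_{i=1}^nu_i\Big)\le Ef\Big(\sum_{i=1}^n\|u_i\|_p\,\varepsilon_i\Big).\tag{5}$$

If at least two of the $u_i$ are not a.s. zero, equality holds if and only if each $u_i$ has the distribution of $\|u_i\|_p\varepsilon_i$.

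**Proof** Let $\mathcal P_p(a)$ be the set of centred laws with $p$-th absolute moment at most $a^p$. Steps 1–3 establish the following claim.

*Let $n\ge2$ and $a_1,\dots,a_n>0$. If $(u_i)$ maximizes $Ef(\sum u_i)$ among independent variables with laws in $\mathcal P_p(a_1),\dots,\mathcal P_p(a_n)$, then each $u_i$ is distributed as $a_i\varepsilon_i$.*

Step 1 is the usual duality for moment problems (Kemperman [15]). The main step is the third, in which the maximizer is compared with the smallest dilation of its own mirror image that encloses it. Dilating until first contact is a device familiar from uniqueness proofs for positive operators (Krasnosel'skii [16]).

*Step 1. A supporting function.* Fix $i$, and put $T=\sum_{j\ne i}u_j$ and $F(z)=Ef(z+T)$. The function $F$ is $C^2$ and strictly convex, and $u_i$ maximizes $EF(u)$ over $\mathcal P_p(a_i)$.

Since $EF(a_i\varepsilon_1)>F(0)$, the variable $u_i$ is not a.s. zero. By (C1) it follows that $\|u_i\|_p=a_i$. This is true for every index, so $T$ takes both signs with positive probability.

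For $w\ge|y|^p$ define

$$U(y,w)=\sup\{EF(\xi):\ E\xi=y,\ E|\xi|^p\le w\}.$$

This function is finite and nondecreasing in $w$. It is concave, as one sees by mixing laws. The point $(0,a_i^p)$ is interior to its domain, so $U$ has a supergradient $(\beta,\lambda)$ there, with $\lambda\ge0$. Since $F(z)\le U(z,|z|^p)$, we get

$$H(z):=U(0,a_i^p)+\beta z+\lambda(|z|^p-a_i^p)-F(z)\ge0\qquad(z\in R).$$

Moreover $EH(u_i)=0$, so $u_i$ is concentrated on the zeros of $H$. At every zero we have $H'=0$ and $H''\ge0$. With $\kappa=p(p-1)\lambda$,

$$H''(z)=\kappa|z|^q-F''(z),\qquad F''(z)=Ef''(z+T)>0.\tag{6}$$

*Step 2. The function $H$ has exactly two zeros.* As $H''(0)<0$, the origin is not a zero. By (C1) and (4), for $\rho\ge1$,

$$F''(\rho z)=Ef''(\rho z+T)\le Ef''(\rho z+\rho T)\le\rho^qF''(z).\tag{7}$$

Thus $H''(\rho z)\ge\rho^qH''(z)$.

Suppose that $H$ has zeros $0<z_1<z_2$. Then $H''\ge0$ on $[z_1,z_2]$. Since $H'$ vanishes at both ends, $H''=0$ on this interval. So $F''(y)=\kappa y^q$ there, and $\kappa>0$.

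Let $y=\rho z_1\in(z_1,z_2)$. With $z=z_1$, equality holds throughout (7), so $Ef''(y+T)=Ef''(y+\rho T)$. By (C1),

$$f''(y)=Ef''(y+T)=\kappa y^q\qquad(z_1<y<z_2).$$

This is a case of equality in Jensen's inequality. As $T$ takes both signs, $f''$ is affine in a neighbourhood of $y$, which forces $q=1$.

Then $\kappa z$ is a supporting line of the even convex function $f''$. Hence $F''(z)\ge f''(z)\ge\kappa|z|$ for all $z$. So $H$ is concave and nonnegative on $R$, and therefore constant. This contradicts $H''(0)<0$.

The same argument applies on the negative half-line. Since $u_i$ is centred and not a.s. zero, $H$ has exactly one positive zero $b_i$ and exactly one negative zero $-c_i$, and these are the two values of $u_i$.

*Step 3. Reflection and dilation.* Put

$$\rho=\max_{1\le j\le n}\max\{b_j/c_j,\ c_j/b_j\}\ge1.$$

As $f$ is even, changing the signs of all the variables gives another maximizer. After renumbering we may therefore assume that $b_1=\rho c_1$. Let $T$, $F$ and $H$ be those of the index $i=1$.

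For each $j$, the variable $u_j$ lies in $[-\rho b_j,\rho c_j]$, and the endpoints of this interval are the two values of the centred variable $-\rho u_j$. Since $f''$ is convex, (C2) gives

$$Ef''(z+T)\le Ef''(z-\rho T)\qquad(z\in R).\tag{8}$$

Consider

$$D(z)=H(z)-\rho^pH(-z/\rho).$$

By (6), the terms containing $\kappa$ cancel in $D''$. Using (4)(ii), the evenness of $f''$ and (8), we obtain

$$D''(z)=\rho^qEf''(T-z/\rho)-Ef''(z+T)\ge Ef''(z-\rho T)-Ef''(z+T)\ge0.$$

Both $H$ and $H'$ vanish at $b_1$ and at $-b_1/\rho=-c_1$. Hence $D(b_1)=D'(b_1)=0$, and the convex function $D$ is nonnegative everywhere. In particular

$$0\le D(-c_1)=-\rho^pH(c_1/\rho)\le0.$$

So $c_1/\rho$ is a positive zero of $H$. By Step 2, $c_1/\rho=b_1=\rho c_1$, that is, $\rho=1$. Therefore $b_j=c_j=a_j$ for all $j$, and the claim is proved.

*Step 4. Existence and passage to the limit.* Discard the summands that are a.s. zero. Suppose first that $n\ge2$ and that the $u_i$ are bounded. Take $s>p$ and $a_i=\|u_i\|_s$.

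Each $\mathcal P_s(a_i)$ is weakly compact, by tightness, uniform integrability and Fatou's lemma. Since $|f(z)|\le C(1+|z|^p)$ and $s>p$, uniform integrability also makes $Ef(\sum u_i)$ a continuous function of the laws on $\prod_i\mathcal P_s(a_i)$. So a maximizer exists. As $f\in\mathcal F_s$, the claim applies with $s$ in place of $p$ and gives

$$Ef\Big(\sum u_i\Big)\le Ef\Big(\sum\|u_i\|_s\,\varepsilon_i\Big).$$

Letting $s\downarrow p$ proves (5) for bounded variables.

In general, $u_i$ is the $L^p$ limit of its centred truncations. Both sides of (5) are continuous under $L^p$ convergence, by the bound on $f'$. This proves (5) for $n\ge2$. For $n=1$, adjoin an independent summand $\eta\varepsilon_2$ and let $\eta\to0$.

Finally, suppose that equality holds with $n\ge2$ nonzero summands. By (C1), $Ef(\sum a_i\varepsilon_i)$ is nondecreasing in each $a_i\ge0$. Together with (5), this shows that $(u_i)$ is a maximizer for $a_i=\|u_i\|_p$, and the claim identifies its law. The converse is obvious. ∎

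Theorem 1 gives the exact form of (3). For $p\ge3$ and any real $a_1,\dots,a_n$,

$$\max\Big\{E\Big|\sum a_iu_i\Big|^p:\ u_i\text{ independent},\ Eu_i=0,\ E|u_i|^p\le1\Big\}=E\Big|\sum a_i\varepsilon_i\Big|^p.\tag{9}$$

For example, take $p=6$ and $k$ weights equal to $k^{-1/2}$. Inequality (3) gives $405$ and Rio's inequality gives $125$, while the maximum is $15-30/k+16/k^2$.

Example 2 yields a further consequence. For $p\ge3$ and $\tau\ge0$,

$$E\Big(\Big|\sum u_i\Big|-\tau\Big)_+^3\le E\Big(\Big|\sum\|u_i\|_p\varepsilon_i\Big|-\tau\Big)_+^3+\frac{3\tau}{p-2}\sum\big(\|u_i\|_p^2-\|u_i\|_2^2\big).$$

This extends to unbounded variables the comparison behind Eaton's bounds, which is recovered as $p\to\infty$.

We next show that the order $3$ is a true threshold. Below it, no finite moment of the summands restores the comparison, except in the trivial case of the variance.

**Theorem 2** Let $0<r<\infty$ and $1\le p<\infty$. The inequality

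$$E\Big|\sum u_i\Big|^r\le E\Big|\sum\|u_i\|_p\,\varepsilon_i\Big|^r\tag{10}$$

holds for all finite families of independent centred variables in $L^p$ if and only if $r\le p$ and $r\in\{2\}\cup[3,\infty)$.

**Proof** Sufficiency is clear for $r=2$, and for $r\ge3$ it follows from Theorem 1 and Example 1. The case $n=1$ shows that $r\le p$ is necessary. It remains to disprove (10) for $0<r<3$, $r\ne2$.

Let $\xi_i$ be independent with $P(\xi_i=\pm1)=(1\pm\mu)/2$, and put

$$u_i=\xi_i-\mu,\qquad g_n(\mu)=E\Big|\sum_{i=1}^nu_i\Big|^r.$$

The function $g_n$ is even. The quantity $\|u_1\|_p^r$ is a smooth even function of $\mu\in(-1,1)$, equal to $1$ at $\mu=0$. So (10) would give a constant $L=L(p,r)$ such that

$$g_n(\mu)\le(1+L\mu^2)g_n(0)\qquad(n\ge1,\ |\mu|\le1/2).\tag{11}$$

For $r<2$ we have $g_2(\mu)=g_2(0)+2^{r-1}|\mu|^r+O(\mu^2)$, which contradicts (11).

Now let $2<r<3$, and let $n$ be odd. Write $S=\varepsilon_1+\dots+\varepsilon_n$, $M_s=E|S|^s$ and $N_s=E|N|^s$. We have

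$$g_n(\mu)=E\Big[|S-n\mu|^r\prod_{i=1}^n(1+\mu\varepsilon_i)\Big].$$

Since $|S|\ge1$, this is smooth near $\mu=0$. The product equals $1+\mu S+\mu^2(S^2-n)/2+O(\mu^3)$, and so

$$g_n''(0)=M_{r+2}-(2r+1)\,nM_r+r(r-1)\,n^2M_{r-2}.\tag{12}$$

We estimate the three moments in turn.

First, replace the signs one at a time by standard normal variables, as in Lindeberg's method. The first three moments agree, and the fourth derivative of $|z|^{r+2}$ is a constant times $|z|^{r-2}$. By Taylor's formula each replacement changes the expectation by $O(n^{(r-2)/2})$. Thus

$$M_{r+2}=N_{r+2}\,n^{r/2+1}+O(n^{r/2}).$$

Second, Haagerup [17] proved that $E|\sum a_i\varepsilon_i|^r\le N_r(\sum a_i^2)^{r/2}$ for $r\ge2$. So $M_r\le N_rn^{r/2}$.

Third, put $s=r-2\in(0,1)$. There is a constant $C_s>0$ with $|z|^s=C_s\int_0^\infty(1-\cos vz)v^{-s-1}dv$. Using $\cos v\le e^{-v^2/2}$ on $[0,\pi/2]$, and then the fact that $n$ is odd, we get

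$$\begin{aligned}M_s-N_sn^{s/2}&=C_s\int_0^\infty\frac{e^{-nv^2/2}-\cos^nv}{v^{s+1}}\,dv\ \ge\ -C_s\int_{\pi/2}^\infty\frac{\cos^nv}{v^{s+1}}\,dv\\&=C_s\int_{-\pi/2}^{\pi/2}\cos^nv\ \sum_{j\ge1}\frac{(-1)^{j+1}}{(j\pi+v)^{s+1}}\,dv\ \ge\ c\,n^{-1/2},\end{aligned}$$

with $c=c(r)>0$. In the last step we used that the alternating series is at least $(\pi+v)^{-s-1}-(2\pi+v)^{-s-1}$, which has a positive minimum on $[-\pi/2,\pi/2]$.

The Gaussian terms cancel in (12), because $N_{r+2}=(r+1)N_r$ and $N_r=(r-1)N_{r-2}$. What remains is

$$g_n''(0)\ge r(r-1)c\,n^{3/2}-O(n^{r/2}).$$

On the other hand, (11) implies $g_n''(0)\le2LM_r=O(n^{r/2})$. Since $r<3$, this is a contradiction for large odd $n$. ∎

Theorem 1 extends to function-valued summands. It also solves, for $p\ge3$, the upper bound problem in (A3) for any number of terms.

**Theorem 3** Let $p\ge3$, and let $\nu$ be a $\sigma$-finite measure. Suppose that $\xi_1(w),\dots,\xi_n(w)$ are independent jointly measurable processes, with $E\xi_i(w)=0$ for $\nu$-a.e. $w$ and $a_i^p=E\int|\xi_i|^pd\nu<\infty$. Then

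$$E\int\Big|\sum_{i=1}^n\xi_i\Big|^pd\nu\le E\Big|\sum_{i=1}^na_i\varepsilon_i\Big|^p\le\frac{E|\varepsilon_1+\dots+\varepsilon_n|^p}{n}\sum_{i=1}^na_i^p.\tag{13}$$

In particular, for each $n$, the best constant $C$ in $E|\sum_1^nu_i|^p\le C\sum_1^nE|u_i|^p$ for independent centred real variables is $E|\varepsilon_1+\dots+\varepsilon_n|^p/n$.

**Proof** Put $\Phi(z)=E|\sum z_i^{1/p}\varepsilon_i|^p$ for $z\in[0,\infty)^n$. This function is continuous, symmetric and homogeneous of degree one. It is also concave. That fact is due to Schechtman [8], and we recall a proof.

In the open orthant, for $i\ne j$,

$$\Phi_{ij}=\frac{p-1}{p}(z_iz_j)^{1/p-1}\,E\Big[\varepsilon_i\varepsilon_j\Big|\sum_lz_l^{1/p}\varepsilon_l\Big|^{p-2}\Big]\ge0,$$

because $|\cdot|^{p-2}$ is convex. Homogeneity gives $\sum_jz_j\Phi_{ij}=0$. Therefore

$$\sum_{i,j}\Phi_{ij}h_ih_j=-\sum_{i<j}\Phi_{ij}z_iz_j\Big(\frac{h_i}{z_i}-\frac{h_j}{z_j}\Big)^2\le0.$$

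For the first inequality in (13) we may assume that all $a_i>0$. Let $z_i(w)=E|\xi_i(w)|^p$. By Fubini's theorem and Theorem 1, the left side is at most $\int\Phi(z(w))\,d\nu(w)$. The function $\Phi$ lies below its tangent plane at $(a_1^p,\dots,a_n^p)$, and this plane passes through the origin. So the integral is at most $\Phi(a_1^p,\dots,a_n^p)$.

The second inequality follows from the symmetry and concavity of $\Phi$. In the real case, equality holds throughout for $u_i=\varepsilon_i$. ∎

We now return to the regression estimate. Given $X_1,\dots,X_n$, the variables $Y_i^*-m(X_i)$ are independent and centred, and the weights $W_{ni}(x)$ are a permutation of the $V_{ni}$. Suppose that $p\ge3$ and $E(|Y^*-m(X)|^p\,|X)\le\sigma^p$ a.s. Then Theorem 1 and (C1) give, for every $x$, $n$ and $f\in\mathcal F_p$,

$$Ef(J_n(x))\le Ef\Big(\sigma\sum_{i=1}^nV_{ni}\varepsilon_i\Big).\tag{14}$$

The members of $\widetilde K$ are chosen without knowledge of the law of $(X,Y)$, so it is natural to compare them by their worst case. Fix $x$, $n$, the weights and $f\in\mathcal F_3$, for instance $f(z)=|z|^3$. Define

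$$\mathcal R(\varphi_1,\varphi_2)=\sup Ef(J_n(x)),\qquad\Gamma(B)=Ef\Big(\frac B2\sum_{i=1}^nV_{ni}\varepsilon_i\Big),$$

where the supremum is over all laws of $(X,Y)$ on $R^d\times[0,A]$. Let $\mathcal R_0$ be the same supremum for uncensored data, that is, with $Y_i$ in place of $Y_i^*$.

**Theorem 4** Let $f\in\mathcal F_3$, and let $G$ be continuous with $G(0)=0$ and $G(A)<1$.

(a) We have $\mathcal R_0=\Gamma(A)$, and $\mathcal R(\varphi_1,\varphi_2)\ge\mathcal R_0$ for every pair in $\widetilde K$.

(b) If $G(A)\le1/2$, the pair $\varphi_1(y)=y/(1-G(y))$, $\varphi_2=0$ of Koul, Susarla and Van Ryzin [18] has $\mathcal R=\Gamma\big(A/(1-G(A))\big)$.

(c) Some pair in $\widetilde K$ has $\mathcal R=\mathcal R_0$ if and only if $G(y)\le y/A$ for all $y\in[0,A]$. In that case one may take

$$\varphi_1(y)=\frac{y-AG(y)}{1-G(y)},\qquad\varphi_2(y)=A.\tag{15}$$

**Proof** Let $\xi$ take values in $[0,B]$ and have mean $\theta B$, and put $v=\theta(1-\theta)$. By (C2),

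$$E|\xi-E\xi|^3\le B^3[\theta(1-\theta)^3+(1-\theta)\theta^3]=B^3v(1-2v)\le(B/2)^3.$$

So (14) with $p=3$ shows that

$$Ef(J_n(x))\le\Gamma(B)\quad\text{whenever }0\le Y^*\le B.\tag{16}$$

Equality holds if $Y^*$ is independent of $X$ and takes the values $0$ and $B$ with probability $1/2$ each.

(a) The argument for (16), applied to $Y$ itself, gives $\mathcal R_0=\Gamma(A)$. Now let $Y$ be independent of $X$ and uniform on $\{0,A\}$. Given all the $(X_i,Y_i)$, the mean of $J_n(x)$ is $\sum W_{ni}(x)(Y_i-A/2)$. By Jensen's inequality, for every pair in $\widetilde K$,

$$Ef(J_n(x))\ge\Gamma(A).\tag{17}$$

(b) Here $0\le Y^*\le B$ with $B=A/(1-G(A))$, so (16) applies. Take $Y$ independent of $X$, equal to $A$ with probability $1/[2(1-G(A))]$ and to $0$ otherwise. Then $Y^*$ is uniform on $\{0,B\}$, and equality holds.

(c) The pair (15) satisfies (1), and $\varphi_1\le A$. If $G(y)\le y/A$ on $[0,A]$, then also $\varphi_1\ge0$. So (16) and (a) give $\mathcal R=\mathcal R_0$.

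Conversely, suppose that a pair in $\widetilde K$ has $\mathcal R=\mathcal R_0$. Then (17) is an equality. Since $f$ is strictly convex, $J_n(x)$ coincides a.s. with its conditional mean, so $\sum W_{ni}^2(x)\operatorname{Var}(Y_i^*|Y_i)=0$ a.s. Considering the event that all $Y_i=A$, we find that $Y^*=A$ a.s. given $Y=A$. Thus $\varphi_2=A$ $G$-almost everywhere on $[0,A]$, and (1) shows that $\varphi_1$ is given by (15).

Assume that $G(y_0)>y_0/A$ for some $y_0\in[0,A]$. Then $0<y_0<A$ and $\varphi_1(y_0)<0$. Let $Y$ be independent of $X$, with values in $\{0,y_0,A\}$, mean $A/2$ and positive mass at $y_0$. Then $Y^*$ has mean $A/2$, lies a.s. in $\{\varphi_1(y_0),0,A\}$, and has positive mass at $\varphi_1(y_0)$.

A strictly convex function $h$ lies strictly above the line through $(0,h(0))$ and $(A,h(A))$ at every negative point. Hence $Eh(Y^*)>[h(0)+h(A)]/2$. Applying this to each summand of $J_n(x)$ with positive weight gives $Ef(J_n(x))>\Gamma(A)$, a contradiction. ∎

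For instance, let $G$ be uniform on $[0,2A]$ and $f(z)=|z|^3$. For every $n$ and all weights, the pair (15) has exactly the worst case of uncensored data, and the pair in (b) has eight times that value.

For $f(z)=z^2$, Theorem 4 needs only the additivity of variances. The cube is the only other power $|z|^r$, $r>0$, for which the formula in (b) holds for all $n$ and all weights. To see this, use equal weights and responses in $\{0,A\}$ independent of $X$. Then $E|J_n(x)|^r=(B/2n)^rg_n(\mu)$, where $\mu$ can be any number in $[-1,0]$, and the formula would require $g_n(\mu)\le g_n(0)$. For $r<3$, $r\ne2$, this was disproved in the proof of Theorem 2. For $r>3$ it fails at $n=1$, since $g_1''(0)=r(r-3)>0$.

## References

[1] Zheng Zukang, Strong Consistency of Non-parametric Regression Estimates with Censored Data, J. Math. Res. Exposition, 1988, No. 2.

[2] Tao Bo and Cheng Ping, A Moment Inequality (in Chinese), Chin. Ann. Math., 1981, 451–461.

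[3] Stone, C. J., Consistent Nonparametric Regression, Ann. Statist., 1977, Vol 5, 595–645.

[4] Chen Xiru, Almost Sure Convergence of Nonparametric Regression Estimates, Chin. Ann. Math., 1985, Vol 6B, 103–108.

[5] Whittle, P., Bounds for the Moments of Linear and Quadratic Forms in Independent Variables, Theory Probab. Appl., 1960, Vol 5, 302–305.

[6] Rio, E., Moment Inequalities for Sums of Dependent Random Variables under Projective Conditions, J. Theoret. Probab., 2009, Vol 22, 146–163.

[7] Hanner, O., On the Uniform Convexity of $L^p$ and $l^p$, Ark. Mat., 1956, Vol 3, 239–244.

[8] Schechtman, G., Two Remarks on 1-Unconditional Basic Sequences in $L_p$, $3\le p<\infty$, Oper. Theory Adv. Appl., 1995, Vol 77, 251–254.

[9] Figiel, T., Hitczenko, P., Johnson, W. B., Schechtman, G. and Zinn, J., Extremal Properties of Rademacher Functions with Applications to the Khintchine and Rosenthal Inequalities, Trans. Amer. Math. Soc., 1997, Vol 349, 997–1027.

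[10] Eaton, M. L., A Probability Inequality for Linear Combinations of Bounded Random Variables, Ann. Statist., 1974, Vol 2, 609–613.

[11] Cox, D. C. and Kemperman, J. H. B., Sharp Bounds on the Absolute Moments of a Sum of Two I.I.D. Random Variables, Ann. Probab., 1983, Vol 11, 765–771.

[12] Ruzankin, P. S., On Cox–Kemperman Moment Inequalities for Independent Centered Random Variables, 2014, arXiv:1401.1007.

[13] Pinelis, I., Exact Rosenthal-type Bounds, Ann. Probab., 2015, Vol 43, 2511–2544.

[14] The Completion of the Exact Rosenthal Bound and the Transition at the Fourth Moment, preprint, arXiv:2612.42521.

[15] Kemperman, J. H. B., The General Moment Problem, a Geometric Approach, Ann. Math. Statist., 1968, Vol 39, 93–122.

[16] Krasnosel'skii, M. A., Positive Solutions of Operator Equations, Noordhoff, Groningen, 1964.

[17] Haagerup, U., The Best Constants in the Khintchine Inequality, Studia Math., 1981, Vol 70, 231–283.

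[18] Koul, H., Susarla, V. and Van Ryzin, J., Regression Analysis with Randomly Right-Censored Data, Ann. Statist., 1981, Vol 9, 1276–1288.
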